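\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\W}{\bm{W}}
\newcommand{\T}{\bm{T}}
\newcommand{\D}{\bm{D}}
\newcommand{\x}{\bm{x}}
\newcommand{\lam}{\bm{\lambda}}

\begin{document}
\title{A short proof of the ORKA error bound using hook sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Following a moving object through a series of measurements leads to a
combinatorial problem in which all pairs of measurements interact. The ORKA
algorithm of Bossmann and Ma keeps only the pairs at distance at most $K$.
Their main theorem gives two bounds for the resulting loss. Its proof relies on
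a cited formula for the entries of an inverse tridiagonal matrix.

We give a self-contained proof that evaluates no entry of this matrix. The sum
of the entries on a hook does not change when the hook slides along a diagonal,
and $N-K$ hooks account for all omitted pairs among $N$ measurements. The
resulting bound is linear rather than quadratic in $N-K$.

The first bound of Bossmann and Ma follows as stated. The second follows as
stated for nonnegative data, and with an additional factor $2$ in general. We
show that the second bound is false without this factor and that no smaller
factor suffices.
\end{abstract}

\section{Introduction}

Seismic records, ultrasonic scans and videos often show one object many times,
each time in a slightly different place and shape. Bossmann and Ma modeled such
data first by shifted rank-1 matrices \cite{BM20}, and then by shifted matrices
with slowly varying columns \cite{BM22}. To fit the latter model, one maximizes
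a weighted sum of correlations between all pairs of the $N$ measurements. Their
algorithm ORKA (object reconstruction using $K$-approximation) drops the pairs
that are more than $K$ steps apart and solves the remaining problem exactly.

Let $\Delta_K$ be the objective value lost in this way. The main theorem of
\cite{BM22} (Theorem 7; all statements and numbers refer to the arXiv version)
asserts that, for measurements of norm at most one and $K<N-1$,
\begin{align}
\Delta_K&\le 2\,G(\mu,N)\,(N-K)^2e^{(N-K)\phi},\label{old1}\\
\Delta_K&\le G(\mu,N)\,(N-K)^2e^{(N-K)^2\phi^2/2}.\label{old2}
\end{align}
Here $\mu>0$ is the regularization parameter and
\begin{align*}
\phi=\operatorname{arccosh}\Bigl(1+\frac1{2\mu}\Bigr),\qquad
G(\mu,N)=\frac1{\mu\sinh\phi\,\sinh(N\phi)}.
\end{align*}
The weights are the entries of an inverse tridiagonal matrix, and the
difficulty is to bound their sum outside a band. In \cite{BM22}, the entries
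are taken from a theorem of Yueh \cite{Yueh06} and converted from a complex
angle to hyperbolic form. The sum is then estimated by its largest term. The
later multiresolution and gridless versions of ORKA \cite{BW22,BMW24} build on
this analysis, and we know of no other proof.

In this work we replace the formula for the inverse by a telescoping sum and a
double count. Without using any external theorem, we obtain
\begin{align}\label{new}
\Delta_K\le 2(N-K)\,\frac{\sinh((N-K)\phi)}{\sinh(N\phi)}.
\end{align}
This implies (\ref{old1}), and for fixed $\mu$ it is smaller by a factor of
order $N-K$. It also implies (\ref{old2}) with the right-hand side doubled. For
nonnegative data, such as video frames, the same argument gives (\ref{old2})
itself. \emph{For general data, (\ref{old2}) is false as stated.} Its
derivation counts $(N-K)(N-K-1)/2$ terms in the sum (13) of \cite{BM22}, which
runs over ordered pairs and has twice as many. We give counterexamples showing
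that the factor $2$ is the best possible repair.

Several ingredients are known. The passage from the omitted weights to
$\Delta_K$ is the one used in \cite{BM22}. The nonnegativity of the weights is
the standard discrete minimum principle. For $\mu=1$ the weights form the
doubly stochastic matrix of a path \cite{Merris97}, whose last column Andrade
and Dahl \cite{AD25} compute by a recursion. We also use that the weight matrix
commutes with the second difference matrix. Read entry by entry, this is the
cross-sum relation behind Toeplitz-plus-Hankel structure \cite{BC83,SM14}, also
known as a discrete wave equation \cite{Miclo15}. Our contribution is to sum
this relation over a rectangle and to use the resulting hooks in place of
individual entries.

Section \ref{sec:notation} fixes the notation and Section \ref{sec:model}
recalls the optimization problem. The proof is in Section \ref{sec:theory}.
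Section \ref{sec:examples} contains the counterexamples and a lower bound,
neither of which is needed for the proof.

\section{Notation and preliminaries}\label{sec:notation}

We follow the notation of \cite{BM22}. The data matrix is
$\D\in\mathbb{R}^{M\times N}$, and $\D_{:k}$ is its $k$-th column. The matrix
$\bm{J}$ is the cyclic shift of $\mathbb{R}^M$. For $\lam\in\mathbb{Z}^N$, the
operator $\mathcal{S}_{\lam}$ multiplies the $k$-th column of a matrix by
$\bm{J}^{\lam_k}$. We always assume $0\le K<N-1$ and write
\begin{align*}
n=N-K.
\end{align*}
Since $1/\mu=2\cosh\phi-2$, we have
\begin{align}\label{G}
G(\mu,N)=\frac{2\tanh(\phi/2)}{\sinh(N\phi)}.
\end{align}

The second difference matrix $\T\in\mathbb{R}^{N\times N}$ is given by
$(\T\x)_i=\sum_{l}(\x_i-\x_l)$, where $l$ runs over those of $i-1$ and $i+1$
that lie in $\{1,\ldots,N\}$. It is symmetric, and
$\x^T\T\x=\sum_{i<N}(\x_i-\x_{i+1})^2\ge0$. Hence the weight matrix
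\begin{align*}
\W=(\bm{I}+\mu\T)^{-1}
\end{align*}
exists, is symmetric and commutes with $\T$. The entries of $\T\x$ add up to
zero, and for $1\le j<N$ their partial sums telescope:
\begin{align}\label{tel}
\sum_{i\le j}(\T\x)_i=\x_j-\x_{j+1},\qquad
\sum_{i>j}(\T\x)_i=\x_{j+1}-\x_j.
\end{align}

\section{Model and optimization problem}\label{sec:model}

Fix $C\ge0$, and call $\lam\in\mathbb{Z}^N$ admissible if
$|\lam_k-\lam_{k+1}|\le C$ for all $k<N$. The model of \cite{BM22} asks for a
matrix $\bm{U}$ and an admissible $\lam$ that minimize
\begin{align*}
\|\mathcal{S}_{-\lam}(\D)-\bm{U}\|_F^2
+\mu\sum_{k=1}^{N-1}\|\bm{U}_{:k}-\bm{U}_{:(k+1)}\|_2^2.
\end{align*}
For fixed $\lam$, this quadratic function is smallest at
$\bm{U}=\mathcal{S}_{-\lam}(\D)\W$. Its value there is
$\|\D\|_F^2-\tau_{N-1}(\lam)$, where
\begin{align*}
\tau_K(\lam)=\sum_{\substack{j,k=1\\|j-k|\le K}}^N\W_{jk}\,c_{jk}(\lam),\qquad
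c_{jk}(\lam)=\langle\D_{:j},\bm{J}^{\lam_j-\lam_k}\D_{:k}\rangle.
\end{align*}
Only differences of shifts occur, so it does not matter whether the shifts lie
in $\mathbb{Z}$ or in $\mathbb{N}$.

Let $\lam^{\max}_K$ and $\lam^{\max}_{N-1}$ be any admissible maximizers of
$\tau_K$ and $\tau_{N-1}$. ORKA computes the former in place of the latter, so
its loss is
\begin{align*}
\Delta_K=\tau_{N-1}(\lam^{\max}_{N-1})-\tau_{N-1}(\lam^{\max}_K).
\end{align*}
We denote the total weight of the omitted pairs by
\begin{align*}
E_K=\sum_{|i-l|>K}\W_{il}=2\sum_{l-i>K}\W_{il}.
\end{align*}

\section{ORKA: hook sums and error bounds}\label{sec:theory}

We group the weights as follows.

\begin{definition}
For $1\le j\le k\le N$, the \emph{hook} with corner $(j,k)$ consists of this
position, the positions above it and the positions to its right. Its sum is
\begin{align*}
h_{jk}=\sum_{i\le j}\W_{ik}+\sum_{l>k}\W_{jl}.
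\end{align*}
\end{definition}

For instance, $N=4$ and $\mu=1$ give
\begin{align*}
\W=\frac1{21}\begin{pmatrix}13&5&2&1\\5&10&4&2\\2&4&10&5\\1&2&5&13\end{pmatrix}.
\end{align*}
In units of $1/21$, the hooks with corners $(1,2)$, $(2,3)$ and $(3,4)$ have
the equal sums $5+2+1$, $2+4+2$ and $1+2+5$. The same happens on every
diagonal.

\begin{lemma}\label{lem:hook}
The entries of $\W$ are nonnegative, and for $1\le j\le k\le N$
\begin{align*}
h_{jk}=\frac{\sinh((N-k+j)\phi)}{\sinh(N\phi)}.
\end{align*}
\end{lemma}

\begin{proof}
Let $\x$ be a column of $\W$, so that $\x+\mu\T\x$ is a column of $\bm{I}$. At
a smallest entry $\x_i$ we have $(\T\x)_i\le0$, and therefore
$\x_i\ge\x_i+\mu(\T\x)_i\ge0$.

For $k<N$, sum the identity $\T\W=\W\T$ over the rows $i\le j$ and the columns
$l>k$. By (\ref{tel}),
\begin{align*}
\sum_{l>k}(\W_{jl}-\W_{j+1,l})=\sum_{i\le j}(\W_{i,k+1}-\W_{ik}),
\end{align*}
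which says that $h_{jk}=h_{j+1,k+1}$. So we may slide the hook into the last
column $\x=\W_{:N}$. This gives $h_{jk}=s_{N-k+j}$, where
$s_i=\x_1+\cdots+\x_i$ and $s_0=0$.

Adding all rows of $\x+\mu\T\x=(0,\ldots,0,1)^T$ gives $s_N=1$. For $0<i<N$,
adding the first $i$ rows gives
$s_i=\mu(\x_{i+1}-\x_i)=\mu(s_{i+1}-2s_i+s_{i-1})$, that is,
\begin{align*}
s_{i+1}+s_{i-1}=2\cosh(\phi)\,s_i.
\end{align*}
The solutions with $s_0=0$ are the multiples of $\sinh(i\phi)$. Hence
$s_i=\sinh(i\phi)/\sinh(N\phi)$.
\end{proof}

\begin{corollary}\label{cor:tail}
The omitted weight satisfies $E_K\le n\sinh(n\phi)/\sinh(N\phi)$.
\end{corollary}

\begin{proof}
Consider the $n$ hooks with corners $(j,j+K)$, $j=1,\ldots,n$. Every position
$(i,l)$ with $l-i>K$ lies on two of them, namely those with $j=i$ and $j=l-K$.
As all entries are nonnegative, $E_K\le\sum_{j=1}^nh_{j,j+K}$. By Lemma
\ref{lem:hook}, each summand equals $\sinh(n\phi)/\sinh(N\phi)$.
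\end{proof}

\begin{theorem}\label{thm:main}
If all columns of $\D$ have Euclidean norm at most one, then
\begin{align}\label{main}
\Delta_K\le 2n\,\frac{\sinh(n\phi)}{\sinh(N\phi)}
\le 2\,G(\mu,N)\,n^2\min\bigl\{e^{n\phi},\,e^{n^2\phi^2/2}\bigr\}.
\end{align}
If in addition the entries of $\D$ are nonnegative, both leading factors $2$
can be dropped.
\end{theorem}

\begin{proof}
Put $\rho=\tau_{N-1}-\tau_K$. Since $\lam^{\max}_K$ maximizes $\tau_K$,
\begin{align*}
\Delta_K\le\rho(\lam^{\max}_{N-1})-\rho(\lam^{\max}_K).
\end{align*}
The weights are nonnegative, and $|c_{jk}|\le1$ by the Cauchy--Schwarz
inequality. Thus $\rho$ takes values in $[-E_K,E_K]$, and $\Delta_K\le2E_K$.
For nonnegative data it takes values in $[0,E_K]$, and $\Delta_K\le E_K$. The
first inequality now follows from Corollary \ref{cor:tail}.

Concavity of $\tanh$ on $[0,\infty)$ gives $\tanh(n\phi)\le2n\tanh(\phi/2)$. By
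(\ref{G}), this means
\begin{align*}
\frac{\sinh(n\phi)}{\sinh(N\phi)}\le G(\mu,N)\,n\cosh(n\phi).
\end{align*}
The second inequality follows because $\cosh t\le\min\{e^t,e^{t^2/2}\}$ for
$t\ge0$.
\end{proof}

This proves (\ref{new}), the bound (\ref{old1}), and both versions of
(\ref{old2}) announced in the introduction.

\begin{remark}
The quotient $\sinh(n\phi)/\sinh(N\phi)$ is at most $e^{-K\phi}$, and by
convexity of $\sinh$ it is at most $n/N$. Hence
\begin{align*}
\Delta_K\le2n\min\{e^{-K\phi},\,n/N\}.
\end{align*}
In particular, the loss per measurement is at most $2e^{-K\phi}$ for every $N$.
The right-hand side of (\ref{old1}), in comparison, is at least
$8\tanh(\phi/2)\,n^2e^{-K\phi}$.
\end{remark}

\begin{remark}
If $n\phi\ge2$, then (\ref{old2}) holds as stated for data of any sign. In this
case $n\tanh(\phi/2)\ge\tanh(n\phi/2)>1/2$, so (\ref{G}) and (\ref{main}) give
\begin{align*}
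\Delta_K\le G(\mu,N)\,n^2\,\frac{\sinh(n\phi)}{n\tanh(\phi/2)}
\le G(\mu,N)\,n^2e^{n\phi}\le G(\mu,N)\,n^2e^{n^2\phi^2/2}.
\end{align*}
\end{remark}

\begin{remark}\label{rem:G}
The properties of $G$ listed in \cite[Corollary 5]{BM22} can be read off from
(\ref{G}), without derivatives or an eigendecomposition. From
$\tanh t\le t\le\sinh t$ we get $G(\mu,N)\le1/N$. As $\mu\to0$, we have
$\phi\to\infty$ and $G(\mu,N)\to0$. As $\mu\to\infty$, we have $\phi\to0$ and
$G(\mu,N)\to1/N$.
\end{remark}

\section{Examples}\label{sec:examples}

We first show that the constant in Theorem \ref{thm:main} is optimal. We then
use hooks to bound the truncation error from below.

\subsection{Signed data and the factor 2}

In the following example, the first and last few columns have nearly opposite
signs, and a shift by one aligns them. The middle columns make this shift just
too expensive for the truncated objective.

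\begin{proposition}\label{prop:sharp}
Let $n\ge3$, $C\ge1$ and $\gamma<(n-1)(2n-1)/n^2$. There are $N>n$ and
$\D\in\mathbb{R}^{4\times N}$ with unit columns such that, for $K=N-n$, all
sufficiently large $\mu$ and every choice of the maximizers,
\begin{align*}
\Delta_K>\gamma\,G(\mu,N)\,n^2e^{n^2\phi^2/2}.
\end{align*}
\end{proposition}

\begin{proof}
\emph{The data.} Let $r=n-1$, $m\ge2r$ and $N=m+2r$, so that $K=m+r-1$. Let
$L$, $Z$ and $R$ consist of the first $r$, the middle $m$ and the last $r$
indices. Call a pair $j<k$ \emph{kept} if $k-j\le K$, and \emph{crossing} if
$j\in L$ and $k\in R$. Every non-crossing pair is kept. An index $j\in L\cup R$
belongs to exactly $d_j=\min\{j-1,N-j\}$ kept crossing pairs. Define
\begin{align*}
\D_{:j}=\frac{a_j}{\sqrt2}\,(1,0,-1,0)^T+\frac{b_j}{2}\,(1,-1,1,-1)^T,\qquad
a_j=\begin{cases}(2d_j+\frac12)/m,&j\in L\cup R,\\ 1,&j\in Z,\end{cases}
\end{align*}
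where $b_j=\pm(1-a_j^2)^{1/2}$ is positive on $L$, zero on $Z$ and negative on
$R$. These columns have norm one, and
\begin{align}\label{corr}
c_{jk}(\lam)=a_ja_k\cos(\pi t/2)+b_jb_k(-1)^t,\qquad t=\lam_j-\lam_k.
\end{align}

\emph{The truncated problem.} As $\mu\to\infty$, the matrix $\W$ tends to the
orthogonal projection onto the kernel of $\T$. This kernel consists of the
constant vectors, so all weights tend to $1/N$. Thus
$\frac N2(\tau_K(\lam)-\tau_K(\bm{0}))$ tends to
\begin{align*}
\sigma(\lam)=\sum_{j<k\text{ kept}}\bigl(c_{jk}(\lam)-c_{jk}(\bm{0})\bigr).
\end{align*}
Call a pair \emph{split} if $\lam_j\not\equiv\lam_k\pmod4$. By (\ref{corr}),
only split pairs contribute to $\sigma(\lam)$. A split crossing pair
contributes at most $2$. Any other split pair has $b_jb_k\ge0$ and contributes
at most $-a_ja_k$.

Let $p$ be the number of kept crossing pairs that are split. For $l\in Z$, let
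$X_l$ be the set of $j\in L\cup R$ with $\lam_j\not\equiv\lam_l\pmod4$. Each of
the $p$ pairs has a member in $X_l$, so $\sum_{j\in X_l}d_j\ge p$. It follows
that
\begin{align*}
\sigma(\lam)\le2p-\sum_{l\in Z}\sum_{j\in X_l}a_j
\le-\frac1{2m}\sum_{l\in Z}|X_l|.
\end{align*}
This is negative unless $\lam$ is constant modulo $4$. The function $\tau_K$
depends only on the residues of the shifts modulo $4$, for which there are
finitely many choices. Hence, for all large $\mu$, every $\lam^{\max}_K$ is
constant modulo $4$, and $\tau_{N-1}(\lam^{\max}_K)=\tau_{N-1}(\bm{0})$.

\emph{The full problem.} Compare $\bm{0}$ with the admissible vector that
equals $1$ on $R$ and $0$ elsewhere. By (\ref{corr}),
\begin{align}\label{gain}
\liminf_{\mu\to\infty}N\Delta_K\ge
2\sum_{j\in L,\,k\in R}\bigl(2|b_jb_k|-a_ja_k\bigr)-2m\sum_{k\in R}a_k.
\end{align}
Here $2m\sum_{k\in R}a_k=2r^2-r$, while the first term tends to $4r^2$ as
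$m\to\infty$. The right-hand side therefore tends to $2r^2+r=(n-1)(2n-1)$. Fix
$m$ so large that it exceeds $\gamma n^2$. The claim follows, because
$N\,G(\mu,N)\,n^2e^{n^2\phi^2/2}\to n^2$ as $\mu\to\infty$ by Remark
\ref{rem:G}.
\end{proof}

The choice $\gamma=1$ is allowed for every $n\ge3$ and disproves (\ref{old2}).
For a concrete case, take $n=3$ and $m=20$, so that $N=24$ and $K=21$. Then
$a_j\le1/8$ on $L\cup R$, and the right-hand side of (\ref{gain}) is at least
$8\cdot\frac{125}{64}-6=9.625$, whereas (\ref{old2}) would allow at most $9$.

For large $n$, one can take $\gamma$ arbitrarily close to $2$. All bounds in
(\ref{main}) tend to $2n^2/N$ as $\mu\to\infty$, so the factor $2$ cannot be
lowered in any of them.

\subsection{Constant data}

If all entries of $\D$ equal $M^{-1/2}$, then $\tau_{N-1}-\tau_K=E_K$. To bound
this from below, add the first $j$ rows of the equation for the column
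$\W_{:k}$, where $j<k$. By (\ref{tel}),
$\mu(\W_{j+1,k}-\W_{jk})=\sum_{i\le j}\W_{ik}\ge0$. Hence $\W_{jk}\ge\W_{1k}$
whenever $j\le k$.

The $n-1$ hooks with corners $(j,j+K+1)$ cover their corners once, the other
omitted positions above the diagonal twice, and nothing else. The entries at
the corners add up to at least $\sum_{k>K+1}\W_{1k}=h_{1,K+2}$. Lemma
\ref{lem:hook} thus gives a counterpart of Corollary \ref{cor:tail}:
\begin{align*}
E_K\ge n\,\frac{\sinh((n-1)\phi)}{\sinh(N\phi)}.
\end{align*}
This contains the lower bound of \cite[Corollary 5]{BM22}. Indeed,
\begin{align*}
\sinh(i\phi)-\sinh((i-1)\phi)
=\tanh(\phi/2)\bigl(\cosh(i\phi)+\cosh((i-1)\phi)\bigr)
\ge\tfrac12\tanh(\phi/2)\,e^{i\phi}.
\end{align*}
Summing over $i$ and using (\ref{G}), the inequality of arithmetic and
geometric means, and $n-1\ge n/2$, we obtain
\begin{align*}
E_K\ge\frac n4\,G(\mu,N)\sum_{i=1}^{n-1}e^{i\phi}
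\ge\frac18\,G(\mu,N)\,n^2e^{n\phi/2}.
\end{align*}

\section{Conclusion}

The error analysis of ORKA does not require the individual weights. Their hook
sums are constant along diagonals and are determined by one scalar recurrence.
Counting hooks proves the first bound of Bossmann and Ma in a stronger form,
and it proves the second with the correct constant.

The proof never uses the Lipschitz condition, and it uses the shifts only
through the range of the correlations $c_{jk}$. Theorem \ref{thm:main}
therefore also holds for other sets of admissible movements, and for the
two-dimensional shifts needed in video processing.

\end{document}
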